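# Communication Limits of Peer-to-Peer Federated Learning With Nested Model Pruning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive pruning lets each worker in federated learning (FL) keep as much of a model as its resources allow. When all workers prune by one importance ranking, their sub-models are nested. This article asks how fast nested sub-models can be aggregated over a peer-to-peer (P2P) network. Links have symmetric speeds, latency is ignored, and protocols may use arbitrary interaction and coding. The benchmark is a parameter server that reaches each worker at that worker's min-cut rate. We prove that the worst-case slowdown with $N$ workers is $\Theta(\log N)$. For sub-model sizes $s_1\le\dots\le s_L$, it lies between $\kappa$ and $2\kappa$, where $\kappa=\sum_j(1-s_{j-1}/s_j)$ and $s_0=0$. It equals $2\kappa$ when each size divides the next. The proof also gives a logarithmic gap between the cut-set bound and the coding capacity of undirected multicast networks, matching the known upper bound. We further prove that, on every network, plain summation along trees is within a factor $\tilde O(\sqrt{\min\{\kappa,\log N\}})$ of the best coded protocol. Finally, we characterize the monotone connectivity-based pruning rules whose aggregation time stays bounded on all networks.**

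***Index Terms*—Federated learning, heterogeneity, model pruning, network coding, peer-to-peer networks.**

## I. Introduction

Workers in federated learning (FL) differ widely in computing power and bandwidth, and model pruning is a common response [1], [2], [3]. In the FedMP framework of Jiang et al. [1], a parameter server (PS) ranks filters and neurons by magnitude and gives each worker a sub-model suited to its capability. With a PS, a worker with twice the bandwidth can exchange twice as many parameters. Jiang et al. also consider a peer-to-peer (P2P) setting, where pruning ratios and neighbors must be chosen together, and propose a heuristic for that choice. This leaves a basic question. *Can a P2P network give every worker a sub-model as large as its own connectivity would support?*

Two features make the question difficult. (1) *Nested Demands.* Weak workers all need the same leading parameters. A strong worker that is reached through them needs them to relay different parameters. (2) *Coding.* Workers may send arbitrary functions of what they know. Coding can beat routing by a logarithmic factor in undirected networks [10], so a lower bound for routing does not settle the question.

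Earlier work addresses these features separately. For a single common model, aggregation is governed by minimum cuts and tree packings [5], [6], [7]. For unequal demands, trees can fall logarithmically short of the cut bound [8], but this says nothing about codes. For unrestricted codes in undirected networks, the largest gap between the cut bound and capacity that we know of is $\Omega(\sqrt{\log k})$, for $k$ unicast sessions [11]. The general upper bound for multicast sessions is $O(\log N)$ [9].

We study symmetric links and large models with a common ranking. Our contributions are as follows.

- We determine the worst-case price of removing the PS. It is $\Theta(\log N)$, and we find its exact value when each sub-model size divides the next. The lower bounds hold on planar networks, for all codes, and tolerate errors. They also show that the worst-case cut-to-capacity gap of undirected multi-session multicast is $\Theta(\log N)$.
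- We prove that, on every network, coding improves on tree aggregation of nested sub-models by at most $O(\sqrt{\log N}\,(\log\log N)^{3/2})$. The bound available from [9] is $O(\log N)$.
- We show that a nondecreasing rule assigning size $g(\lambda)$ to connectivity $\lambda\ge1$ has bounded aggregation time exactly when $\int_1^\infty g(x)x^{-2}dx<\infty$. The proportional rule fails this test.
- We exhibit a quadratic learning task on which every decentralized algorithm, whether or not it prunes, loses a logarithmic factor in time for nine tenths of the workers.

Section II sets up the model, and Section III states the main theorems. Sections IV and V treat pruning ratios and general training algorithms. Sections VI–VIII discuss scope and related work and conclude. The appendices contain the proofs.

## II. Background and Motivation

### A. Federated Learning With Model Pruning

The $N$ workers minimize $F=\frac1N\sum_nF_n$. In a round of FedMP, worker $n$ trains the parameters in its mask and produces an update $U_n$ supported on that mask. The residual recovery scheme of [1] restores the pruned parameters before averaging. The global model therefore moves by $\frac1N\sum_nU_n$.

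Masks obtained from one ranking are nested, so we can order the parameters to make every mask a prefix. Let the sizes be $0=s_0<s_1\le\dots\le s_L$. Worker $n$ has a *level* $\ell(n)\in\{0,\dots,L\}$ and holds the first $s_{\ell(n)}$ parameters. *Block* $j$ consists of the $d_j=s_j-s_{j-1}$ parameters added at level $j$. It is held by $V_j=\{n:\ell(n)\ge j\}$.

We assume $|V_L|\ge2$, since parameters held by one worker need no communication. One member of $V_L$ is called the *root*. We measure heterogeneity by

$$\kappa=\sum_{j=1}^L\frac{d_j}{s_j}\le\min\Big\{L,\;1+\ln\frac{s_L}{s_1}\Big\}.$$

### B. System Model

The workers form a connected undirected graph. Link $e$ carries $v_e>0$ symbols per unit time in each direction. A symbol is a fixed-point word in $\mathbb Z_q$, $q\ge2$, and entropies are taken to base $q$. The ranking is known to all workers.

A *protocol* is a finite sequence of messages, each with a fixed directed link and a fixed finite alphabet. A message is any function of its sender's input, the messages that the sender has received, and shared randomness. All entropies are conditioned on that randomness. The protocol takes *time* $T$ if the base-$q$ logarithms of the alphabet sizes sum to at most $v_eT$ on each directed link. Every slotted schedule of duration $T$ has this form, with silence counted as a message value.

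Let $Z_j$ be the sum of all updates in block $j$. In *aggregation*, every worker in $V_j$ must learn $Z_j$, for all $j$. Let $T^*$ be the limit inferior, as $t\to\infty$, of $1/t$ times the least time for exact aggregation with sizes $\lceil ts_j\rceil$. Rounding vanishes in this limit, and we suppress it.

*Download* is the special case in which only the root has a nonzero input. It is a multicast problem with nested receiver sets, and its optimal time satisfies $T^{\downarrow}\le T^*$.

A protocol has *equivocation* $\varphi$ if, for independent uniform inputs, $Z_j$ has conditional entropy at most $\varphi d_j$ given the final knowledge of any one worker in $V_j$. By Fano's inequality, a per-symbol error rate $\eta<1-1/q$ allows $\varphi$ to be the $q$-ary entropy of $\eta$, which is less than one.

### C. The Server Benchmark

Let $\lambda(n)$ be the minimum total speed of a cut between worker $n$ and the root. Let $\lambda_j$ be the least $\lambda(n)$ among non-root workers in $V_j$. Define

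$$T_{\rm cut}=\max_{n\ne\rm root}\frac{s_{\ell(n)}}{\lambda(n)}=\max_j\frac{s_j}{\lambda_j}.$$

In a download, $s_{\ell(n)}$ symbols must cross every cut between the root and $n$. Hence $T_{\rm cut}\le T^{\downarrow}$. If the root is a PS with a private link of speed $\lambda(n)$ to each worker, then $T^*=T_{\rm cut}$. Thus $T^*/T_{\rm cut}$ is the price of removing the PS while every worker keeps its connectivity.

## III. Aggregation Framework and Its Limits

### A. Overview of Tree Aggregation

A *tree protocol* splits block $j$ among trees that contain $V_j$. Partial sums travel to the root, and totals return along the same tree. Other workers on the tree only relay. The best such protocol takes time

$$T_{\rm tree}=\min\max_e\frac1{v_e}\sum_jd_j\Pr[e\in\mathcal T_j]=\max_{\mu\ge0}\frac{\sum_jd_j\,{\rm St}_\mu(V_j)}{\sum_ev_e\mu_e}.\tag{1}$$

The minimum is over random trees $\mathcal T_j\supseteq V_j$. The quantity ${\rm St}_\mu(V_j)$ is the length of a shortest such tree under link lengths $\mu$. The second equality is linear programming duality.

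We use one known fact [8], [13], [14]. *If $y\ge0$ gives weight at least one to every cut that separates a set $S$, then there is a random tree containing $S$ that uses each link $e$ with probability at most $2y_e$. Its distribution can be computed in polynomial time.*

**Algorithm 1: Neighbor Selection and Aggregation.**

1. Minimize $\max_e\sum_jd_jy^j_e/v_e$ over vectors $y^j\ge0$ that give weight at least one to every cut separating $V_j$.
2. Convert each $y^j$ into a distribution over trees.
3. Split block $j$ according to this distribution and aggregate along the trees.

The marginals of optimal trees are feasible in Step 1, and so are the vectors $y^j=v/\lambda_j$. Algorithm 1 therefore takes time at most $2\min\{T_{\rm tree},\sum_jd_j/\lambda_j\}$. In particular,

$$T_{\rm cut}\le T^{\downarrow}\le T^*\le T_{\rm tree}\le2\sum_j\frac{d_j}{\lambda_j}\le2\kappa T_{\rm cut}.\tag{2}$$

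This construction is standard, and the factor $2\kappa$ is due to Goemans and Bertsimas [8]. Our results concern how much any other protocol can improve on it.

### B. Key Challenge

*How can one message be charged for several blocks without counting its information twice?* Each cut yields an inequality, but inequalities for different cuts cannot in general be added. A coded message may serve many cuts at once. The following lemma identifies a case in which they do add.

For a set $C$ of workers, let $K_C(M)$ consist of the inputs of $C$ and the messages that entered $C$ before message $M$. Let $K_C$ be the same collection at the end, and write $K_n=K_{\{n\}}$. Define the *charge*

$$\chi(M,C,j)=I\big(M;Z_j\mid K_C(M),Z_1,\dots,Z_{j-1}\big).$$

**Lemma 1.** Let $Z=(Z_1,\dots,Z_L)$ have independent components and be independent of the non-root inputs.

(a) If $C$ contains $n$ but not the root, then $\sum_{M\text{ entering }C}\chi(M,C,j)\ge I(Z_j;K_n)$.

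(b) If $C_1\subseteq\dots\subseteq C_p\subseteq A$ and $j_1<\dots<j_p$, then

$$\sum_i\chi(M,C_i,j_i)+H\big(M\mid K_A(M),Z\big)\le H(M).$$

Appendix A gives the proof. Only the sets charged to one message have to be nested. Sets charged to different messages may cross, and both main theorems rely on this freedom.

### C. Worst-Case Analysis

**Theorem 1.** Fix the sizes, $\varepsilon>0$, and positive numbers $\lambda_1,\dots,\lambda_L$ such that every ratio $\lambda_{j+1}/\lambda_j$ is an integer. There is a planar network with equal link speeds, in which non-root workers of level $j$ have $\lambda(n)=\lambda_j$, such that every aggregation protocol with equivocation $\varphi$ takes time

$$T\ge\Big(1-\frac{3\varphi}2-\varepsilon\Big)\cdot2\sum_{j=1}^L\frac{d_j}{\lambda_j}.$$

Appendix B gives the proof. On these networks, running tree protocols for the blocks one after another is asymptotically optimal, including the constant.

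**Corollary 1.**

(a) For fixed sizes, the supremum of $T^*/T_{\rm cut}$ over networks lies in $[\kappa,2\kappa]$. It equals $2\kappa$ if every $s_{j+1}/s_j$, $j\ge1$, is an integer.

(b) Every instance with $N$ workers has $T^*\le40(1+\log_2N)T_{\rm cut}$. For every $N\ge2$, some planar instance has $T^*\ge T^{\downarrow}\ge\frac18(\log_2N)T_{\rm cut}$.

Appendix C gives the proof. The lower bound in (b) concerns download alone, so it is a cut-to-capacity gap for undirected multicast. Sharing a link's capacity between its two directions, as in [9], changes the times by at most a factor of two.

### D. Analysis on Every Network

By Corollary 1, minimum cuts can misjudge the optimal time by a factor of order $\bar\kappa=\min\{\kappa,\log_2N\}$. Trees estimate it to within roughly the square root of this factor.

**Theorem 2.** There is an absolute constant $c$ such that, for every network and all nested sub-models,

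$$T^{\downarrow}\le T^*\le T_{\rm tree}\le c\sqrt{\bar\kappa}\,\ln^{3/2}(2\bar\kappa)\;T^{\downarrow}.$$

Appendix D gives the proof. Algorithm 1, which uses no coding, is within twice this factor of every exact protocol.

## IV. Pruning Ratio Decision

### A. Problem Formulation

FedMP chooses each worker's pruning ratio to fit that worker's capability. The P2P analogue is a positive nondecreasing *rule* $g$. It gives each non-root worker the size $g(\lambda(n))$ and gives the root the largest of these sizes. Computation limits can be imposed afterwards, since shrinking a sub-model never increases $T^*$.

Let $T(g)$ be the supremum of $T^*$ over all rooted networks in which every $\lambda(n)\ge1$.

### B. Characterization of Feasible Rules

**Theorem 3.** For every rule $g$,

$$\frac1{\ln2}\int_1^\infty\frac{g(x)}{x^2}\,dx\le T(g)\le2\int_1^\infty\frac{g(x)}{x^2}\,dx.$$

Appendix E gives the proof. With a PS, the rule $g(x)=x$ equalizes communication times. In P2P networks its aggregation time is unbounded, and so is that of $x/\ln(ex)$. The rule $g(x)=x/\ln^2(e^2x)$ has $T(g)\le1$.

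## V. Extension to Arbitrary Training Algorithms

One might try to avoid the loss by sacrificing a few workers or by abandoning exact aggregation. Neither helps in general.

Consider the following task with $q=2$ and $\beta>0$. The vector $\mathbf x^*$ has coordinates $\pm i^{-(1+\beta)/2}$ with independent uniform signs. The root's loss is $\|\mathbf x-N\mathbf x^*\|^2$, and every other worker's loss is $\|\mathbf x\|^2$. Then $F(\mathbf x)-\min F=\|\mathbf x-\mathbf x^*\|^2$.

**Theorem 4.** For each $L$ there is a rooted planar network with $N=1+L4^{L-1}$ workers such that the following hold for every $T\ge L$.

(a) Suppose nested sub-models, of which the root's is largest, are aggregated exactly in time $T$. Then at least nine tenths of the non-root workers have size below $81\lambda(n)T/L$.

(b) Take the task above in dimension at least $81\cdot2^LT/L$, and any algorithm with communication time $T$. Then at least nine tenths of the non-root workers end with expected excess loss at least $\frac1{20}\big(81\lambda(n)T/L\big)^{-\beta}$.

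Appendix E gives the proof. A PS can send the leading signs and give every worker excess loss at most $\lfloor\lambda(n)T\rfloor^{-\beta}/\beta$. For fixed $\beta$, matching this accuracy takes $\Omega(\log N)$ times longer. By Corollary 1(b), a factor $O(\log N)$ suffices on every network once $T$ is large.

## VI. Discussion

The logarithmic loss comes from the common ranking. To see this, take integer speeds and replace each link by $v_e$ arcs in each direction. Bang-Jensen, Frank and Jackson [16] show that an Eulerian digraph has $k$ arc-disjoint out-trees from a given root such that each vertex $n$ lies in at least $\min\{k,\lambda(n)\}$ of them.

Take $k=\max_n\lambda(n)$ and give each tree its own $a$ parameters. Let worker $n$ keep the parameters of $\lambda(n)$ trees that contain it. Sizes $a\lambda(n)$ are then aggregated in time $2a$, which is twice the PS time. These masks follow the network and ignore importance.

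Several questions remain open. We do not know whether the square root in Theorem 2 is necessary, or the exact constant in Corollary 1(a) for general sizes. Our gap is for multicast and does not close the unicast gap in [11]. Our upper bounds omit latency, the cost of distributing the ranking, and the asymmetric speeds and per-worker budgets allowed in [1]. The P2P variant in [1] prunes local models separately and exchanges them with neighbors. Theorem 4(b) covers such methods, whereas the other theorems assume a common ranking.

## VII. Related Work

### A. Federated Learning Under Bandwidth Constraints

Nested sub-models are used in [1], [2], [3], and Tian et al. [4] allocate them in decentralized learning. Tyurin [5] derives near-optimal time complexities for a common model from minimum cuts and Steiner trees. His lower bounds concern zero-respecting algorithms. Zhou and Sun [6] give cut-set and tree bounds for all-reduce, and Ballan and Cohen [7] optimize tree packings for it.

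### B. Network Design and Network Coding

Goemans and Bertsimas [8] compare trees with cuts under unequal requirements. Recursive series-parallel graphs are familiar hard instances for Steiner trees [17], and geometric rounding of demands is used in [18]. Coding gains at most a factor of two for one undirected multicast session [12]. Logarithmic upper bounds for several sessions appear in [9], [19].

The sum $\sum_jd_j/\lambda_j$, and the idea of conditioning on earlier blocks, come from priority encoding transmission [15], where communication is one-way. Our proofs also use causal entropy accounting [20], the rectangle property [21], and moat growing [13]. The contraction in Lemma 5 is in the spirit of Bate's flattening of unrectifiable sets [22].

## VIII. Conclusion

For nested sub-models on symmetric links, removing the PS costs a factor $\Theta(\log N)$ in the worst case, whatever code is used. Tree aggregation attains the exact worst-case constant when each size divides the next. On every network it is within $\tilde O(\sqrt{\log N})$ of optimal. Consequently, a connectivity-based pruning rule that must work on all topologies has to grow sublinearly.

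## Appendix A: Proof of Lemma 1

By induction over messages, everything known inside $C$ before $M$ is a function of $K_C(M)$. In particular, $K_C(M)$ is a function of $K_{C'}(M)$ when $C\subseteq C'$.

(a) By the chain rule, the sum equals $I(Z_j;K_C\mid Z_{<j})-I(Z_j;U_C\mid Z_{<j})$, where $U_C$ denotes the inputs of $C$. The second term is zero. The first equals $I(Z_j;K_C,Z_{<j})\ge I(Z_j;K_n)$.

(b) The $i$th charge is $H(M\mid K_{C_i}(M),Z_{<j_i})-H(M\mid K_{C_i}(M),Z_{\le j_i})$. Each conditioning in this sequence determines the previous one, and $(K_A(M),Z)$ determines them all. Telescoping gives the claim. ∎

## Appendix B: Proof of Theorem 1

### A. The Network

Let $w_j=\lambda_j/\lambda_1$, and let $m\ge2$ be even. Rescale time so that $\lambda_1=2$. All links have speed one. Define graphs with a left and a right end as follows.

- A *1-segment* is a single link.
- A *$j$-path* consists of $m$ $j$-segments in series. Its $m-1$ junctions are workers of *tier* $j$.
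- A *$(j+1)$-segment* consists of $w_{j+1}/w_j$ $j$-paths in parallel.

The network is one $L$-path whose two ends are identified to form the root, which has tier $L$. It is planar. In this appendix, a worker's level equals its tier.

By induction, a $j$-segment has degree $w_j$ at each end and splits into $w_j$ link-disjoint paths between its ends. The network thus splits into link-disjoint cycles through the root. A non-root worker of tier $j$ lies on $w_j$ of them and has degree $2w_j$. Hence $\lambda(n)=2w_j$.

There are $\nu_j=m^{L-j+1}w_L/w_j$ $j$-segments, and $(1-1/m)\nu_j$ non-root workers of tier $j$.

For the analysis, choose one segment uniformly in every $j$-path with $j<L$, independently. These choices split the vertices of each segment $\sigma$ into ${\rm Left}(\sigma)$ and ${\rm Right}(\sigma)$. A link is split into its two ends. In a larger segment, each constituent path is split inside its chosen segment, with earlier segments going left and later ones going right. Let $X(\sigma)$ be the set of links of $\sigma$ between the two parts. For a $j$-segment, $|X(\sigma)|=w_j$.

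A tier-$j$ worker $n$ lies between consecutive $j$-segments $\sigma$ and $\sigma'$. Its *cell* is $C_n={\rm Right}(\sigma)\cup{\rm Left}(\sigma')$. The boundary of this cell is $X(\sigma)\cup X(\sigma')$, and $n$ is its only worker of tier at least $j$.

The $m$ cells of tier $L$, including the root's, partition the network. Assign them alternately to sets $A_0$ and $A_1$. Let $Y$ be the cut between these sets, so $|Y|=mw_L$. Let $\Pi$ be the messages on $Y$.

Call a $j$-segment *active* if $X(\sigma)\subseteq Y$. For each $j$, the cuts of the active $j$-segments partition $Y$. Activity has probability $m^{j-L}$ and depends only on choices in $i$-paths with $i\ge j$. The cuts of $j$-segments and the cells of tier $j$ depend only on choices with $i<j$. Also,

$$m^{j-L}\nu_j=|Y|/w_j.\tag{3}$$

Below, $\mathbb E$ averages over the choices.

### B. Information Delivered to the Workers

**Lemma 2.** Let $Z$ be as in Lemma 1. Let $I_j$ be the average of $I(Z_j;K_n)$ over non-root workers of tier $j$. Every protocol with time $T$ satisfies

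$$2T\ge\Big(1-\frac1m\Big)\sum_j\frac{I_j}{w_j}+\frac{\mathbb E\big[H(\Pi\mid U_{A_0},Z)+H(\Pi\mid U_{A_1},Z)\big]}{|Y|}.$$

*Proof.* Consider a message $M$ that crosses $Y$ to the right. The other direction is symmetric. Its link lies in active segments $\sigma_1\subset\dots\subset\sigma_L$. Whenever $\sigma_j$ is not last in its path, its right end is a non-root worker $n_j$ of tier $j$. In that case, charge $\chi(M,C_{n_j},j)$ to $M$.

For every charged $j$ and every $i>j$, we have $C_{n_j}\subseteq{\rm Right}(\sigma_i)$. The charged cells are therefore nested, and they lie in the side $A\in\{A_0,A_1\}$ that $M$ enters.

Apply Lemma 1(b) and sum over the messages on $Y$. The terms $H(M)$ total at most $2T|Y|$. By the chain rule, the terms $H(M\mid K_A(M),Z)$ for messages entering $A$ total $H(K_A\mid U_A,Z)=H(\Pi\mid U_A,Z)$.

It remains to count the charges. For any $j$-segment $\sigma$, let $\chi(\sigma)$ be the sum of $\chi(M,C_n,j)$ over messages on $X(\sigma)$ that enter a non-root tier-$j$ cell $C_n$. Lemma 1(a) gives

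$$\sum_\sigma\chi(\sigma)\ge(1-1/m)\nu_jI_j.$$

We charged exactly the active segments, and activity is independent of $\chi(\sigma)$. By (3), the expected charge at tier $j$ is at least $(1-1/m)|Y|I_j/w_j$. ∎

### C. Information Collected From the Workers

**Lemma 3.** For independent uniform inputs, an aggregation protocol with time $T$ and equivocation $\varphi$ satisfies

$$\frac{\mathbb EH(\Pi)}{|Y|}\ge\Big(1-\frac1m\Big)(1-2\varphi)\sum_j\frac{d_j}{w_j}-\frac{4LT}m.$$

*Proof.* We use the rectangle property. Partition the workers into groups and condition on all messages between groups. The groups' inputs remain independent, because a transcript occurs exactly when each group, given its incoming messages, produces its outgoing ones.

For $j\le L$, let $R_j$ be the messages on links incident to workers of tier at least $j$. Let $R_{L+1}$ be those on links incident to the root. Given $R_j$, the messages in different $j$-segments are independent. Given $R_{j+1}$, those in different $j$-paths are independent. Since $R_1$ contains all messages,

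$$H(\Pi)\ge\sum_{j=1}^L\Delta_j,\qquad\Delta_j=H(\Pi\mid R_{j+1})-H(\Pi\mid R_j).$$

Let $\Pi_\sigma$ be the messages on $X(\sigma)$, and let $\Pi_j$ collect these over all $j$-segments. We claim that

$$\mathbb E\Delta_j\ge m^{j-L}\,\mathbb E\,I(\Pi_j;R_j\mid R_{j+1}).\tag{4}$$

For $j=L$ this is an equality. For $j<L$, active $j$-segments lie in different $j$-paths. Both conditional entropies then split, so $\Delta_j$ is the sum over active $\sigma$ of

$$u(\sigma)=H(\Pi_\sigma\mid R_{j+1})-H(\Pi_\sigma\mid R_j).$$

Activity is independent of $u(\sigma)$. Subadditivity, together with independence given $R_j$, yields $\sum_{\text{all }\sigma}u(\sigma)\ge H(\Pi_j\mid R_{j+1})-H(\Pi_j\mid R_j)$. This proves (4).

Now take a non-root tier-$j$ worker $n$, with block-$j$ input $U_n^j$. Let $C$ be either $\{n\}$ or $C_n$, and let $\partial$ be the messages on its boundary. By the rectangle property,

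$$H(U_n^j\mid\partial)=H(U_n^j\mid\partial,U_{C^c}).$$

The pair $(\partial,U_{C^c})$ determines the root's knowledge. Given $U_{C^c}$, the variables $U_n^j$ and $Z_j$ determine each other. Hence $H(U_n^j\mid\partial)\le\varphi d_j$.

Let $W$ collect these inputs $U_n^j$, so that $H(W)=(1-1/m)\nu_jd_j$. The two choices of $C$ show that $H(W\mid R_j)$ and $H(W\mid\Pi_j)$ are both at most $\varphi H(W)$. Therefore

$$\begin{aligned}I(\Pi_j;R_j\mid R_{j+1})&\ge H(W\mid R_{j+1})-H(W\mid\Pi_j)-H(W\mid R_j)\\&\ge(1-2\varphi)H(W)-H(R_{j+1}).\end{aligned}$$

Each of the $\nu_j/m$ $j$-paths contributes $2w_j$ links to $R_{j+1}$. Thus $H(R_{j+1})\le4Tw_j\nu_j/m$. Substitute into (4), use (3), and sum over $j$. ∎

### D. Completion of the Proof

The root's input is uniform, so the sums satisfy the hypothesis of Lemma 1. Moreover, $I_j\ge(1-\varphi)d_j$.

The inputs of $A_0$ and $A_1$ are independent and determine $\Pi$. Hence

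$$H(\Pi\mid U_{A_0})=I(\Pi;U_{A_1}\mid U_{A_0})\ge I(\Pi;U_{A_1})=H(\Pi)-H(\Pi\mid U_{A_1}).$$

The two entropies in Lemma 2 therefore total at least $H(\Pi)-2H(Z)$.

Put $S=\sum_jd_j/w_j=2\sum_jd_j/\lambda_j$. Then $H(Z)=s_L\le w_LS$. Lemmas 2 and 3 give

$$2T\ge\Big(1-\frac1m\Big)(2-3\varphi)S-\frac{4LT}m-\frac{2S}m.$$

Thus $(1+2L/m)T\ge(1-3\varphi/2-2/m)S$. Taking $m$ large proves the theorem. ∎

## Appendix C: Proof of Corollary 1

**Lemma 4.** The sizes in any instance can be reduced so that at most $4\bar\kappa$ positive levels remain, $s_j\le2d_j$ for all $j$, and $T_{\rm tree}$ decreases by a factor of at most ten.

*Proof.* Round each positive size down to $s_1$ times a power of two, and merge equal levels. Since $T_{\rm tree}$ is monotone and homogeneous in the sizes, it loses at most a factor of two. Now $s_j\le2d_j$.

Suppose $L'$ levels remain. Original sizes with $s_b\ge2s_a$ satisfy $\sum_{a<j\le b}d_j/s_j\ge1/2$. Taking one original size from every second rounded level gives $\kappa\ge1+\frac12\lfloor(L'-1)/2\rfloor\ge L'/4$.

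Merge parallel links, so that fewer than $N^2/2$ links remain, and put $P=2N^2$. Group the blocks according to the interval $[z,zP)$ containing $s_j$, where $z$ ranges over $s_1,s_1P,s_1P^2,\dots$. Each group has at most $2+2\log_2N\le4\log_2N$ blocks. Let $T$ be the largest optimal tree time of a single group.

In the group with parameter $z$, call $e$ *thin* if $Tv_e\le z/P$. Each block of this group has $d_j\ge z/2$. By a union bound, its random tree uses a thin link with probability at most $1/2$. Conditioning each tree to avoid thin links at most doubles the loads.

Now run all groups together and fix $e$. Groups with $zP\le Tv_e$ have total block length at most $Tv_e$. Groups with $z\ge PTv_e$ avoid $e$. At most two groups remain, and each loads $e$ by at most $2Tv_e$. The combined time is at most $5T$. Keep only a group that attains $T$. ∎

*Part (a).* The upper bound is (2). For the lower bound, apply Theorem 1 with $\lambda_j=2^{\lceil\log_2s_j\rceil}$. Then $T_{\rm cut}\le1$ and $2\sum_jd_j/\lambda_j\ge\kappa$. If the size ratios are integers, take $\lambda_j=s_j$ instead.

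*Part (b).* Apply (2) to the instance from Lemma 4, which has at most $2+2\log_2N$ levels. This gives the upper bound.

For the lower bound, use the network of Appendix B with $m=2$ and $s_j=w_j=2^{j-1}$. It has $4^{L-j}$ non-root workers of tier $j$, and at most $4^L/2$ workers in total. Here $T_{\rm cut}=1/2$, while Lemma 2 gives

$$T^{\downarrow}\ge\frac14\sum_j\frac{d_j}{w_j}=\frac{L+1}8.$$

Take the largest $L$ with $4^L/2\le N$, and pad the network with leaves of size zero. Then $L+1\ge\frac12\log_2N$. ∎

## Appendix D: Proof of Theorem 2

We bound the dual expression in (1). Regard each link $e$ as an interval of length $\mu_e$, and let ${\rm dist}$ be the shortest-path distance. Balls and neighborhoods are open.

Lemma 5 splits the length of a tree into a part paid for by ordinary cuts and a part represented by disjoint balls. Lemma 6 pays for the balls of all levels together.

### A. Reduction to Disjoint Balls

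For $S'\subseteq S$, let ${\rm mst}(S/S')$ be the minimum spanning tree weight of $S$ under ${\rm dist}$, with $S'$ merged into one point.

**Lemma 5.** Let $S'\subseteq S$ contain the root, let the members of $S$ have positive mutual distances, and let $D>0$. There are lengths $0\le\mu'\le\mu$, a number $\Delta\ge0$, and balls $B$ with radii $r_B$ and centers in $S\setminus S'$, such that:

1. Distances within $S'$ under $\mu'$ are at least $1-e^{-D}$ times those under $\mu$.
2. Any two centers are at least the sum of their radii apart. Each center is at least $4r_B$ from $S'$.
3. ${\rm mst}(S/S')\le2\Delta+12D\sum_Br_B$.
4. If $x\ge0$ gives weight at least $s$ to every cut between the root and a member of $S$, then $s\Delta\le\sum_ex_e(\mu_e-\mu'_e)$.

*Proof.* For $\rho>0$, join members of $S$ whose distance is less than $2\rho$. Let $Q_n(\rho)$ be the component of $n$, called its *cluster*. A cluster is *pure* if it misses $S'$. By Kruskal's algorithm,

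$${\rm mst}(S/S')=2\int_0^\infty\#\{\text{pure clusters at radius }\rho\}\,d\rho.\tag{5}$$

For $n\in S\setminus S'$, let $\bar\rho_n$ be the largest radius at which its cluster is pure. For $\rho\le\bar\rho_n$, define the *width* and *depth* of the cluster by

$$W_n(\rho)={\rm diam}\,Q_n(\rho)+2\rho,\qquad\delta_n(\rho)=\int_\rho^{\bar\rho_n}\frac{2\,du}{W_n(u)}.$$

The depth is the same for all members of the cluster. It decreases continuously from $\infty$ to $0$ as $\rho$ grows.

The clusters of a given depth $\delta$ partition $S\setminus S'$. A cluster of radius $\rho$ is at least $2\rho$ from the rest of $S$. Their neighborhoods, each taken with its own radius, are therefore disjoint and miss $S'$. Call the union of these neighborhoods $O_\delta$.

Let $\mu'_e$ be the length of $e$ outside $O_D$. Let $\Delta$ be the part of the integral in (5) that comes from depths above $D$.

*Property 4.* Suppose a set $Q$ is a cluster of depth above $D$ for radii in $(\rho_1,\rho_2)$. Its *shell* is the set of points whose distance from $Q$ lies in this interval. The shell lies in $O_D$.

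Different shells are disjoint. Indeed, a shell point at distance $u$ from $Q$ has all its nearest members of $S$ in $Q$, and $Q$ is their cluster at radius $u$.

For each $u\in(\rho_1,\rho_2)$, the workers within distance $u$ of $Q$ define a cut of weight at least $s$. Integration over $u$ gives

$$s(\rho_2-\rho_1)\le\sum_ex_e\,{\rm length}(e\cap\text{shell}).$$

Summing over $Q$ proves Property 4.

*Properties 2 and 3.* Along a fixed cluster, $|d\rho|=(W/2)\,d\delta$. Hence ${\rm mst}(S/S')-2\Delta$ is the integral, over $\delta\in[0,D]$, of the total width at depth $\delta$. Choose a depth at which the total width is at least its average.

In each cluster $Q$ of that depth, with radius $\rho$, follow steps shorter than $2\rho$ between two points that realize the diameter. The distance from the starting point visits every interval $[4i\rho,4i\rho+2\rho)$ with $0\le4i\rho\le{\rm diam}\,Q$. This gives $\lfloor{\rm diam}\,Q/(4\rho)\rfloor+1\ge W/(6\rho)$ members at mutual distances above $2\rho$.

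Center a ball of radius $\rho/2$ at each of these members. The radii total at least $W/12$, which proves Property 3. The separation of the clusters gives Property 2.

*Property 1.* We show, for $\delta$ decreasing from $D$ to $0$, that a path between points $y,z\notin O_\delta$ has length at least $(1-e^{\delta-D})\,{\rm dist}(y,z)$ outside $O_D$. This is trivial for $\delta=D$.

The partition into clusters changes at finitely many depths. Assume the claim at $\delta_1$, and let the partition be constant on $[\delta_2,\delta_1)$. Each of its clusters $Q$ has radii $\rho_1<\rho_2$ at the two depths. Its widths $W_i={\rm diam}\,Q+2\rho_i$ satisfy $W_1/W_2=e^{\delta_2-\delta_1}$.

By the triangle inequality, it suffices to treat one excursion from $y$ to $z$ through the $\rho_2$-neighborhood of one $Q$. If the excursion misses the $\rho_1$-neighborhood, it misses $O_D$.

Otherwise, let $y',z'$ be its first and last points at distance $\rho_1$ from $Q$. The portions before $y'$ and after $z'$ miss $O_D$ and have total length $a\ge W_2-W_1$. Also, $y',z'\notin O_{\delta_1}$ and $b={\rm dist}(y',z')\le W_1$. With $\eta=e^{\delta_1-D}$, the length outside $O_D$ is at least

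$$a+(1-\eta)b\ge(a+b)\Big(1-\eta\frac{W_1}{W_2}\Big)\ge(1-e^{\delta_2-D})\,{\rm dist}(y,z).$$

Since $S'$ misses $O_0$, Property 1 follows. ∎

### B. Charging All Levels Together

Fix an exact download protocol with a uniform root input. Let $x_e$ be the sum of the entropies of the messages on $e$, so that $x_e\le2Tv_e$. Put $X=\sum_e\mu_ex_e$ and $V_{L+1}=\{\text{root}\}$.

**Lemma 6.** For each level $j$, take disjoint balls centered in $V_j\setminus V_{j+1}$, with each center at least $4r_B$ from $V_{j+1}$. Let $j(B)$ be the level of $B$, and let $b=1+\lceil\log_3(6L)\rceil$. Then

$$\sum_Bd_{j(B)}r_B\le4\sqrt{bL}\,X.$$

*Proof.* If two balls meet, their levels differ, and the ball of higher level has more than three times the radius. Divide the balls into $b$ classes by $\lfloor\log_3r_B\rfloor$ modulo $b$. Within a class, balls that meet have radius ratio at least $6L$. Fix one class.

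For a ball $B$ with center $n_B$, let $g_B=\min\{{\rm dist}(\cdot,n_B),r_B\}$. Draw independent uniform signs $\epsilon_B$, and put

$$f=\sum_B\epsilon_Bg_B,\qquad\Phi_B=\sum_{B'\ne B}\epsilon_{B'}\big(g_{B'}-g_{B'}(n_B)\big).$$

*Charges supplied by one ball.* For $\alpha,\beta\in(0,r_B)$, consider the set of workers

$$C_B(\alpha,\beta)=\{g_B+\Phi_B<\alpha\}\cap\{g_B-\Phi_B<\beta\}.$$

It contains $n_B$. Adding the two inequalities shows that it lies in $B$, so it excludes the root. By Lemma 1(a), the messages entering it have total charge at least $d_{j(B)}$ for block $j(B)$.

The sender of each such message violates at least one of the two inequalities. Take $\alpha,\beta$ independent and uniform. The map $(\epsilon,\alpha,\beta)\mapsto(-\epsilon,\beta,\alpha)$ preserves both the distribution and the set, and exchanges the inequalities. Messages whose senders violate the first inequality therefore have expected total charge at least $d_{j(B)}/2$.

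Now draw an independent uniform $\beta_B\in(0,r_B)$ for each ball. Given a threshold $\theta\in\mathbb R$, call $B$ *active* if $\epsilon_B=1$ and $0<\theta-f(n_B)<r_B$. Its cell is then

$$C_B=C_B\big(\theta-f(n_B),\beta_B\big)=\{f<\theta\}\cap\{\psi_B<\beta_B\},\qquad\psi_B=2g_B-f+f(n_B).$$

For a message $M$ from $n'$ to $n$ with $f(n)<\theta\le f(n')$, charge $\chi(M,C_B,j(B))$ for every active $B$ with $n\in C_B$. Integrate over $\theta$ and take expectations. Since $\epsilon_B$ is independent of $\Phi_B$, ball $B$ supplies at least $r_Bd_{j(B)}/4$.

*Charges placed on one message.* Fix the signs, $\theta$, and $M$. Call a charged ball *safe* if $\psi_B(n)<\beta_B-r_B/L$.

Let $B$ be safe, and let $B'$ be a smaller charged ball. On $C_{B'}$, the function $f$ stays within $r_{B'}$ of $f(n_{B'})$, and $g_B$ varies by at most $2r_{B'}$. Thus $\psi_B$ varies by at most $6r_{B'}\le r_B/L$ on $C_{B'}$. It follows that $C_{B'}\subseteq C_B$.

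The safe cells are therefore nested in order of level. By Lemma 1(b), their charges total at most $H(M)$.

At most $L$ balls contain $n$. Each is charged but unsafe with probability at most $1/L$ over $\beta_B$, and any single charge is at most $H(M)$. The expected total charge on $M$ is thus at most $2H(M)$.

*Summation.* The thresholds at which $M$ can be charged have expected measure

$$\mathbb E\big(f(n')-f(n)\big)_+\le\frac12\Big(\sum_B\big(g_B(n')-g_B(n)\big)^2\Big)^{1/2}.$$

Write $\nabla_eg_B$ for the difference of $g_B$ across $e$. For each class, we obtain

$$\frac14\sum_Bd_{j(B)}r_B\le\sum_ex_e\Big(\sum_B(\nabla_eg_B)^2\Big)^{1/2}.$$

Balls of one level are disjoint, so their values $|\nabla_eg_B|$ total at most $\mu_e$. The squares over all balls therefore total at most $L\mu_e^2$. Sum over the $b$ classes and apply the Cauchy–Schwarz inequality. ∎

### C. Completion of the Proof

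Reducing sizes does not increase $T^{\downarrow}$. By Lemma 4, at the cost of a factor of ten, we may assume $L\le4\bar\kappa$ and $s_j\le2d_j$. By continuity, it suffices to consider strictly positive $\mu$ in (1).

Set $D=\ln(2L)$ and $\mu^1=\mu$. For $j=1,\dots,L$, apply Lemma 5 to $V_{j+1}\subseteq V_j$ with lengths $\mu^j$. This gives $\mu^{j+1}$, a number $\Delta_j$, and the balls of level $j$. Let ${\rm mst}_j={\rm mst}(V_j/V_{j+1})$ under $\mu^j$.

Since $(1-1/(2L))^L\ge1/2$, distances within $V_j$ under $\mu^j$ are at least half their original values. Joining the spanning forests of successive levels gives ${\rm St}_\mu(V_j)\le2\sum_{i\ge j}{\rm mst}_i$.

Every cut between the root and a member of $V_j$ carries entropy at least $s_j$. Property 4 therefore telescopes to $\sum_js_j\Delta_j\le X$.

The separations in Property 2 remain valid under the larger lengths $\mu$. Lemma 6 thus applies to the $\mu$-balls with the same centers and radii. Consequently,

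$$\sum_jd_j{\rm St}_\mu(V_j)\le2\sum_js_j\,{\rm mst}_j\le4X+48D\sum_Bd_{j(B)}r_B\le\big(4+192D\sqrt{bL}\big)X.$$

Finally, $X\le2T\sum_ev_e\mu_e$, and both $D$ and $b$ are $O(\ln(2L))$. The theorem follows from (1). ∎

## Appendix E: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Use the distinct values of $\lambda(n)$ as levels. Then

$$\sum_j\frac{d_j}{\lambda_j}=\int_1^\infty\frac{\sum_{j:\lambda_j\le x}d_j}{x^2}\,dx\le\int_1^\infty\frac{g(x)}{x^2}\,dx,$$

and (2) gives the upper bound.

For the lower bound, apply Theorem 1 with $\lambda_j=\theta2^{j-1}$ and $s_j=g(\lambda_j)$, where $\theta\in[1,2]$. Summation by parts gives

$$T(g)\ge2\sum_{j\le L}\frac{d_j}{\lambda_j}\ge\sum_{j\le L}\frac{g(\lambda_j)}{\lambda_j}.$$

Average over $\theta$ with density $1/(\theta\ln2)$. The right side becomes $\frac1{\ln2}\int_1^{2^L}g(x)x^{-2}dx$. Let $L\to\infty$. ∎

*Proof of Theorem 4.* Take the network of Appendix B with $m=2$ and $w_j=2^{j-1}$. Attach $4^{j-1}-1$ leaves to each non-root tier-$j$ worker by links of speed $2^j$, and count them in tier $j$. Each tier now has $4^{L-1}$ non-root workers, all with $\lambda(n)=2^j$.

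In (a), set the non-root inputs to zero and make the root's input uniform, padding it with unused symbols if necessary. In (b), the root's input is the sequence of signs. In both cases a worker can simulate its leaves, so Lemma 2 also bounds their knowledge.

Let $a=\lceil80T/L\rceil\le81T/L$. Split the start of the root's input into consecutive pieces $Z_j$ of lengths $a2^{j-1}$. Lemma 2 gives

$$\frac1L\sum_j\frac{I_j}{a2^{j-1}}\le\frac{4T}{aL}\le\frac1{20}.$$

By Markov's inequality, at least nine tenths of the non-root workers satisfy $I(Z_j;K_n)\le H(Z_j)/2$, where $j$ is their tier. The piece $Z_j$ ends before position $a\lambda(n)$. Such a worker cannot recover that many leading parameters, which proves (a).

For (b), the binary entropy of $1/10$ is below $1/2$. By Fano's inequality and concavity, such a worker gets at least a tenth of the signs in $Z_j$ wrong in expectation. There are $a\lambda(n)/2$ signs, and each error costs at least $(a\lambda(n))^{-1-\beta}$. Its expected excess loss is therefore at least $(a\lambda(n))^{-\beta}/20$. ∎
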